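\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newcommand{\x}{\boldsymbol{x}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bdelta}{\boldsymbol{\delta}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\myparagraph}[1]{\smallskip\noindent\textbf{#1.}}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
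\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title{Sharp Thresholds and Provable Connectivity\\ for Elastic Net Subspace Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Elastic net subspace clustering (EnSC) writes each data point as a combination of the others and penalizes the coefficients by a mixture of the $\ell_1$ and $\ell_2$ norms, with weight $\lambda$ on the former. The $\ell_1$ term is meant to keep the affinity subspace preserving, and the $\ell_2$ term to keep each cluster connected. The guarantee of You, Li, Robinson and Vidal covers only the first property, and it never lets $\lambda$ fall below the coherence between their oracle point and the data of the other subspaces. This paper replaces that guarantee by a necessary and sufficient condition. For a $d$-dimensional subspace with $n+1$ uniformly distributed points, and under a sampling condition, we turn it into an explicit two-sided threshold with the exact leading constant. We also prove a spectral gap for the affinity graph of each cluster, with a number of neighbors nearly linear in $d$. For fixed disjoint subspaces the critical weight is $\xi_c/n$ with an explicit $\xi_c$, whereas the earlier guarantee needs $\lambda$ bounded away from zero. For subspaces of affinity $a$ and dimension $\log n\ll d\le n^{1-2a^2-\Omega(1)}$ it is $\sqrt d\,n^{-(1-2a^2)+o(1)}$. In both cases, just above the critical weight the connected components of the EnSC graph are exactly the true clusters.
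\end{abstract}

\section{Introduction}

Trajectories of rigidly moving objects, images of faces under changing light and many other kinds of visual data lie near a few low-dimensional subspaces, one for each class. Grouping such data without labels is the task of \emph{subspace clustering} \cite{Vidal}.

\myparagraph{Prior Work}
A widely used approach represents each column $\x_j$ of the data matrix $X$ through the matrix $X_{-j}$ of the remaining columns. The coefficients $c_{ij}$ define an affinity $W_{ij}=|c_{ij}|+|c_{ji}|$, which is passed to spectral clustering. The components of this graph are the true clusters when two things happen: every representation is \emph{subspace preserving}, meaning that it uses only points of its own subspace, and the points of each subspace form a \emph{connected} subgraph.

Sparse subspace clustering (SSC) \cite{EV} uses the $\ell_1$ norm. It has the first property even for some intersecting subspaces \cite{SC}, but it can lose the second \cite{NH}. Least squares regression \cite{Lu} gives dense graphs, but its guarantee requires independent subspaces. EnSC \cite{PK,YLRV} interpolates between the two by means of the elastic net \cite{ZH}. It represents $\x_j$ by $\bc^*(\x_j,X_{-j})$, where
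\begin{equation}\label{eq:en}
\bc^*(\bb,A):=\argmin_{\bc}\ \lambda\|\bc\|_1+\frac{1-\lambda}{2}\|\bc\|_2^2+\frac{\gamma}{2}\|\bb-A\bc\|_2^2 .
\end{equation}
The main correctness theorem for EnSC is due to You, Li, Robinson and Vidal \cite[Theorem 3.3]{YLRV}. They attach an \emph{oracle point} to $\x_j$ and measure its largest coherence $\kappa_j$ with the other points of the same subspace and its largest coherence $\mu_j$ with the points outside. The representation is subspace preserving if
\begin{equation}\label{eq:old}
\mu_j\le\frac{\kappa_j^2}{\kappa_j+\epsilon},
\qquad\text{or equivalently}\qquad
\epsilon\mu_j\le\kappa_j(\kappa_j-\mu_j),
\qquad\text{where }\ \epsilon:=\frac{1-\lambda}{\lambda}.
\end{equation}
Later work on outlier detection \cite{YRV} uses the more restrictive condition $\kappa_j-\mu_j>\epsilon$ and takes connectivity as an assumption.

Two gaps remain. First, \eqref{eq:old} implies $\lambda\ge\mu_j$, however many points are sampled. Yet repeating every column of $A$ exactly $q$ times has the effect of dividing the $\ell_2$ penalty by $q$, so on large data sets this penalty calls for a small $\lambda$. Second, \eqref{eq:old} says nothing about connectivity, which is the reason for adding the $\ell_2$ norm.

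Related guarantees exist for other methods. Exact clustering is obtained in \cite{WWS} by merging the components of the SSC graph in an extra step. The connectivity proof for thresholding \cite{HB} uses a number of neighbors exponential in the subspace dimension, and the density guarantee for ordered weighted $\ell_1$ regression \cite{ON} uses a number of samples exponential in that dimension.

\myparagraph{Paper Contributions}
We address both gaps for the unmodified program \eqref{eq:en}.
\begin{enumerate}
\item For arbitrary data, we give a necessary and sufficient condition that contains \eqref{eq:old} as its one-term case (Theorem~\ref{thm:exact}). We also find the best condition that uses only $\kappa_j$, $\mu_j$ and $\lambda$ (Theorem~\ref{thm:nearest}).
\item For uniformly sampled subspaces, we show that $\kappa_j(\kappa_j-\mu_j)$, which is at most one, can be replaced by an explicit quantity that grows linearly with the number of points. A matching converse shows that its constant is exact (Theorem~\ref{thm:threshold}).
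\item We determine the number of nonzero coefficients and prove that the graph of each cluster has a spectral gap (Theorem~\ref{thm:gap}). This yields exact clustering by EnSC down to the critical value of $\lambda$, both in fixed and in high dimension (Corollaries~\ref{cor:fixed} and~\ref{cor:high}).
\end{enumerate}

\section{Elastic Net: Geometry and an Exact Condition}\label{sec:geometry}

Throughout, $0<\lambda<1$ and $\gamma>0$, and the columns of $X$ are unit vectors in a union of subspaces $\cS_1,\dots,\cS_L$ of $\RR^D$. Besides $\epsilon$ we use
\[
\rho:=\frac{1-\lambda}{\gamma}.
\]
We write $\|\cdot\|$ for the Euclidean and operator norms, and $\T_s(v)=\operatorname{sgn}(v)(|v|-s)_+$ for soft thresholding, applied entrywise. The letter $C$ denotes an absolute constant that may change from line to line. All proofs are in the appendix.

\subsection{An equation for the oracle point}

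Fix $\x_j\in\cS_\ell$, and let the columns of $A_j$ be the other data points in $\cS_\ell$. Sums over $i$ range over these points. The oracle point of \cite{YLRV} is $\bdelta_j=\gamma(\x_j-A_j\bc^*(\x_j,A_j))$, a nonzero vector of $\cS_\ell$. It is convenient to treat its direction and its length separately.

\begin{definition}[Oracle Direction and Oracle Level]
The oracle direction of $\x_j$ is $\bu_j:=\bdelta_j/\|\bdelta_j\|$, and its oracle level is $t_j:=\lambda/\|\bdelta_j\|$. We put
\[
\kappa_{ij}:=|\ip{\x_i}{\bu_j}|,\qquad
\kappa_j:=\max_{i\ne j,\ \x_i\in\cS_\ell}\kappa_{ij},\qquad
\mu_j:=\max_{\x_i\notin\cS_\ell}\kappa_{ij}.
\]
\end{definition}

The oracle region of \cite{YLRV} is the pair of spherical caps on which $|\ip{\cdot}{\bu_j}|>t_j$. We use two facts from that paper.
\begin{itemize}
\item[(F1)] A vector $\bc$ equals $\bc^*(\bb,A)$ if and only if $(1-\lambda)\bc=\T_\lambda(\gamma A^\top(\bb-A\bc))$ \cite[Lemma A.1]{YLRV}.
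\item[(F2)] The vector $\bc^*(\x_j,X_{-j})$ is subspace preserving if and only if $\mu_j\le t_j$. In that case it equals $\bc^*(\x_j,A_j)$ padded with zeros \cite[Lemma 3.1 and Proposition 2.1]{YLRV}.
\end{itemize}
Everything therefore depends on the oracle level. We study it through the vector field
\[
\Phi_j(\bu,s):=A_j\T_s(A_j^\top\bu)=\sum_i\T_s(\ip{\x_i}{\bu})\,\x_i .
\]

\begin{lemma}\label{lem:oracle}
The pair $(\bu_j,t_j)$ is the only solution with $\|\bu\|=1$ and $t>0$ of
\begin{equation}\label{eq:oracle}
\epsilon t\,\x_j=\Phi_j(\bu,t)+\rho\,\bu .
\end{equation}
Moreover, $\epsilon t_j\,\bc^*(\x_j,A_j)=\T_{t_j}(A_j^\top\bu_j)$.
\end{lemma}

Geometrically, each point in the oracle region pulls with a force equal to its depth in the region. The level settles where the total pull balances $\epsilon t\,\x_j$.

\subsection{Exact and nearest-neighbor conditions}

\begin{theorem}\label{thm:exact}
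The solution $\bc^*(\x_j,X_{-j})$ is subspace preserving if and only if
\begin{equation}\label{eq:exact}
\epsilon\mu_j\,\ip{\x_j}{\bu_j}\ \le\ \rho+\sum_i\kappa_{ij}\,(\kappa_{ij}-\mu_j)_+ .
\end{equation}
\end{theorem}

Condition \eqref{eq:old} results from bounding $\ip{\x_j}{\bu_j}$ by one and keeping only the largest term of the sum on the right. Keeping $q$ terms gives a condition of the same form.

\begin{corollary}\label{cor:q}
Let $\bar\kappa$ be the root mean square of the $q$ largest coherences between $\bu_j$ and the columns of $A_j$. Then $\bc^*(\x_j,X_{-j})$ is subspace preserving if $\mu_j\le\bar\kappa^2/(\bar\kappa+\epsilon/q)$.
\end{corollary}

One may ask how far the nearest neighbor alone can take us. For $\kappa,\mu\in[0,1]$ define
\[
\omega(\kappa,\mu):=\sin\max\{\tfrac\pi2,\ \arccos\kappa+\arccos\mu\}
=\begin{cases}\kappa\sqrt{1-\mu^2}+\mu\sqrt{1-\kappa^2}&\text{if }\kappa^2+\mu^2\le1,\\ 1&\text{otherwise.}\end{cases}
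\]

\begin{theorem}\label{thm:nearest}
The solution $\bc^*(\x_j,X_{-j})$ is subspace preserving if
\begin{equation}\label{eq:nearest}
\epsilon\mu_j\le\omega(\kappa_j,\mu_j)\,(\kappa_j-\mu_j).
\end{equation}
Conversely, any values $\lambda,\mu_j\in(0,1)$ and $\kappa_j\in(0,1]$ that violate \eqref{eq:nearest} are attained, for some $\gamma>0$, by a data set in $\RR^3$ for which $\bc^*(\x_j,X_{-j})$ is not subspace preserving.
\end{theorem}

Since $\omega(\kappa,\mu)>\kappa$ for $0<\mu<\kappa<1$, this strictly improves \eqref{eq:old}. However, \eqref{eq:nearest} still implies $\lambda\ge\mu_j$. Smaller weights can be certified only with more information about the data, and we now obtain it by evaluating the whole sum in \eqref{eq:exact}.

\section{EnSC on Uniformly Sampled Subspaces}\label{sec:random}

In this section $\cS_\ell$ has dimension $d\ge3$ and contains $n+1$ data points, where $n\ge d$. These points are independent and uniform on its unit sphere. The points outside $\cS_\ell$ are arbitrary and may depend on them. Let $Z$ be one coordinate of a uniform unit vector in $\RR^d$, and define
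\begin{equation}\label{eq:psi}
p_d(s):=\PP(|Z|>s),\qquad \psi(s):=\frac nd\,p_{d+2}(s),\qquad \Lambda:=d\log\frac{en}{d}.
\end{equation}
Thus $p_d(s)$ is the measure of a pair of caps of level $s$. Note that $\max\{d,\log(en)\}\le\Lambda\le n$.

\subsection{A sharp threshold for subspace-preserving solutions}

The following theorem is our main result.

\begin{theorem}\label{thm:threshold}
There is an absolute constant $C_0$ such that, with probability at least $1-e^{-\Lambda}$, the following holds simultaneously for all $\x_j\in\cS_\ell$, all $\lambda,\eta\in(0,1)$ and all $\gamma>0$. If $n\,p_d(\mu_j)\ge C_0\Lambda/\eta^2$, then $\bc^*(\x_j,X_{-j})$ is
\begin{align}
\text{subspace preserving if}\quad&\epsilon\mu_j\le\rho+(1-\eta)\,\psi(\mu_j),\label{eq:yes}\\
\text{not subspace preserving if}\quad&\epsilon\mu_j>\rho+(1+\eta)\,\psi(\mu_j).\label{eq:no}
\end{align}
\end{theorem}

In the original parameters, the transition occurs at
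\[
\frac{1-\lambda}{\lambda}\Big(\mu_j-\frac\lambda\gamma\Big)=\frac nd\,p_{d+2}(\mu_j).
\]
The hypothesis asks that caps of level $\mu_j$ hold on average at least a constant times $d\log(en/d)$ points. This is possible even when $n$ is a large constant multiple of $d$. Since the event does not depend on $\lambda$ and $\gamma$, the theorem covers the data-dependent choice of $\gamma$ made in \cite{YLRV}.

\begin{remark}
The sufficient half also covers biased data. If arbitrary further points of $\cS_\ell$ are added to the uniform sample, then \eqref{eq:yes} remains sufficient for every point of $\cS_\ell$. Indeed, the proof bounds the sum in \eqref{eq:exact} from below for all directions at once, and the added terms are nonnegative.
\end{remark}

\subsection{Connected solutions}

We now turn to the benefit of the $\ell_2$ term. Let $W$ be the affinity on the points of $\cS_\ell$ built from the vectors $\bc^*(\x_j,A_j)$. By (F2), it is the corresponding block of the EnSC affinity whenever the representations are subspace preserving. Its \emph{spectral gap} is one minus the second largest eigenvalue of $D_W^{-1/2}WD_W^{-1/2}$, where $D_W=\operatorname{diag}(W\one)$. The gap is positive if and only if the graph is connected.

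\begin{theorem}\label{thm:gap}
Fix $\lambda$ and $\gamma$, let $t$ be the unique positive root of
\begin{equation}\label{eq:t}
\epsilon t=\rho+\psi(t),
\end{equation}
and suppose that $t<1$. Put
\[
k:=n\,p_d(t),\qquad
\zeta:=\sqrt{\frac{d\log^2(en/d)}{(1-t^2)\,k}},\qquad
\nu:=1-\frac{d-2}{d+3}\,(1-t^2).
\]
There are absolute constants $c_0,C>0$ such that, if $\zeta\le c_0$, then with probability at least $1-2e^{-\Lambda}$:
\begin{enumerate}
\item[(i)] $|t_j/t-1|\le C\zeta$ and $\|\bu_j-\x_j\|\le C\zeta$ for every $\x_j\in\cS_\ell$;
\item[(ii)] every $\bc^*(\x_j,A_j)$ has between $(1-C\sqrt\zeta)k$ and $(1+C\sqrt\zeta)k$ nonzero entries;
\item[(iii)] the spectral gap of $W$ is at least $\dfrac{(1-\nu)^2}{1+\nu^2}-C\sqrt\zeta$.
\end{enumerate}
\end{theorem}

Part (i) determines the size of the oracle region, which \cite[Theorem 3.1]{YLRV} bounds on one side. For $t$ bounded away from one, part (iii) gives a constant gap as soon as $k$ is a large multiple of $d\log^2(en/d)$. When $d\to\infty$ and $t,\zeta\to0$, the bound on the gap tends to one, as for a complete graph. The single number $t$ thus governs the trade-off: false connections appear when it drops below $\mu_j$, and each point makes about $np_d(t)$ true ones.

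\section{Phase Transitions for Exact Clustering}\label{sec:phase}

We now remove the oracle point from the statements by passing to the semi-random model of \cite{SC}. There is a fixed number $L\ge2$ of distinct subspaces of dimension $d\ge3$, with orthonormal bases $U_\ell$. Each carries $n+1$ uniform points, and all points are independent. We let $n\to\infty$ with deterministic parameters $\lambda$ and $\gamma\ge1$. We say that EnSC \emph{clusters exactly} if the connected components of its graph are the $L$ true clusters. The conclusions below hold with probability tending to one.

\subsection{Subspaces of fixed dimension}

\begin{corollary}\label{cor:fixed}
Let the subspaces be fixed, suppose that $\chi:=\max_{\ell\ne\ell'}\|U_\ell^\top U_{\ell'}\|$ lies in $(0,1)$, and let $n\lambda\to\xi\in(0,\infty)$. Put
\[
\xi_c:=\frac{d\,\chi}{p_{d+2}(\chi)}.
\]
If $\xi>\xi_c$, then EnSC clusters exactly and the spectral gap of each cluster is bounded away from zero. If $\xi<\xi_c$, then some representation is not subspace preserving.
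\end{corollary}

For example, $p_5(s)=(1-s)^2(2+s)/2$. For three-dimensional subspaces whose smallest principal angle is $60^\circ$, the transition is therefore at $\lambda=4.8/n$. At the coherence $\mu_j=1/2$ that governs this transition, \eqref{eq:old} requires $\lambda\ge1/2$.

\subsection{Subspaces of high dimension}

In high dimension the subspaces may intersect, and the threshold depends on their arrangement only through the affinity.

\begin{corollary}\label{cor:high}
Suppose that $d/\log n\to\infty$, $d=n^{\alpha+o(1)}$ and $\max_{\ell\ne\ell'}\|U_\ell^\top U_{\ell'}\|_F/\sqrt d\to a\in(0,1)$. Let $\lambda=\sqrt d\,n^{-\beta}$, where $0\le\alpha<\beta<1$.
\begin{enumerate}
\item[(a)] If $\beta<1-2a^2$, then EnSC clusters exactly, every representation has $n^{\beta+o(1)}$ nonzero entries, and each cluster has spectral gap at least $1-o(1)$. The representations are also subspace preserving for any larger choice of $\lambda$.
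\item[(b)] If $\beta>1-2a^2$, then some representation is not subspace preserving.
\end{enumerate}
\end{corollary}

The proof shows that $\max_j\mu_j\gg d^{-1/2}\gg\lambda$ for every $\beta\in(\alpha,1)$. Hence \eqref{eq:old} fails throughout the range $\alpha<\beta<1-2a^2$ in which we prove exact clustering.

\section{Conclusion}

We replaced the nearest-neighbor guarantee for EnSC by an exact condition, located its threshold for uniformly sampled subspaces, and proved that the $\ell_2$ term makes each cluster well connected before that threshold is reached. The results concern noiseless data. They do not locate the threshold when caps of level $\mu_j$ hold fewer than about $d\log(en/d)$ points, and they do not cover the connectivity of representations with fewer than about $d\log^2(en/d)$ nonzero entries.

\appendix
\numberwithin{equation}{section}
\section*{Appendices}

Appendix~\ref{app:det} proves the results of Section~\ref{sec:geometry}. Appendices~\ref{app:threshold} and~\ref{app:gap} prove Theorems~\ref{thm:threshold} and~\ref{thm:gap}, and Appendix~\ref{app:phase} proves the results of Section~\ref{sec:phase}. Appendix~\ref{app:prior} records which ideas come from earlier work.

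\section{Proofs of the Deterministic Conditions}\label{app:det}

\subsection{Proof of Lemma~\ref{lem:oracle}}

\begin{proof}
Let $\bc=\bc^*(\x_j,A_j)$. If $\bdelta_j$ were zero, (F1) would give $\bc=0$ and hence $\x_j=0$. So $\bu_j$ and $t_j$ are well defined. Since $\T_\lambda(A_j^\top\bdelta_j)=(\lambda/t_j)\T_{t_j}(A_j^\top\bu_j)$, (F1) reads $\epsilon t_j\bc=\T_{t_j}(A_j^\top\bu_j)$. Multiplying $\x_j=A_j\bc+\lambda\bu_j/(\gamma t_j)$ by $\epsilon t_j$ gives \eqref{eq:oracle}.

Conversely, let $(\bu,t)$ solve \eqref{eq:oracle} and put $\bc=\T_t(A_j^\top\bu)/(\epsilon t)$. Then $\gamma(\x_j-A_j\bc)=\lambda\bu/t$, so $\bc$ satisfies (F1) and $\bdelta_j=\lambda\bu/t$.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:exact} and Corollary~\ref{cor:q}}

\begin{proof}
The inner product of \eqref{eq:oracle} with $\bu_j$ shows that
\[
\epsilon s\,\ip{\x_j}{\bu_j}=\rho+\sum_i\kappa_{ij}(\kappa_{ij}-s)_+
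\]
holds at $s=t_j$. In particular $\ip{\x_j}{\bu_j}>0$. The left side is thus strictly increasing in $s$, and the right side is nonincreasing. Hence \eqref{eq:exact} is equivalent to $\mu_j\le t_j$, and (F2) proves the theorem.

By Cauchy--Schwarz, the $q$ largest terms of the sum in \eqref{eq:exact} add up to at least $q\bar\kappa^2-q\bar\kappa\mu_j$. Under the hypothesis of the corollary this is at least $\epsilon\mu_j$, so \eqref{eq:exact} holds.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:nearest}}

\begin{proof}
Write $\kappa=\kappa_j$ and $\mu=\mu_j$. Suppose that \eqref{eq:nearest} holds but $t_j<\mu$. Then $0<t_j<\mu<\kappa$. Changing the signs of columns does not affect $\Phi_j$, so we may assume $\ip{\x_i}{\bu_j}\ge0$ for all $i$. Let $\ba$ be a column that attains $\kappa$. By \eqref{eq:oracle},
\[
\epsilon t_j\x_j=(\kappa-t_j)\ba+\bv,
\]
where $\bv$ lies in the convex cone of half-angle $\arccos t_j$ around $\bu_j$. If $\bv\neq0$, its angle $\theta$ with $\ba$ is at most $\arccos\kappa+\arccos t_j<\pi$. The norm of the right side is at least $\kappa-t_j$ if $\bv=0$ or $\theta\le\pi/2$, and at least $(\kappa-t_j)\sin\theta$ otherwise. Hence $\epsilon\ge(\kappa-t_j)\,\omega(\kappa,t_j)/t_j$.

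The function $\omega(\kappa,s)/s$ equals $\kappa\sqrt{s^{-2}-1}+\sqrt{1-\kappa^2}$ for $s^2\le1-\kappa^2$ and $1/s$ afterwards, so it is positive and decreasing. It follows that $\epsilon>(\kappa-\mu)\,\omega(\kappa,\mu)/\mu$, a contradiction. Now apply (F2).

For the converse, choose $0<t<\min\{\mu,\kappa\}$ so close to this minimum that $\epsilon t>(\kappa-t)\,\omega(\kappa,t)$. In the plane $\cS_\ell$ of the first two coordinates of $\RR^3$, let
\[
\bu=(1,0,0),\qquad \ba=(\kappa,\sqrt{1-\kappa^2},0),\qquad \bv(s)=(s,-\sqrt{1-s^2},0).
\]
For $y=(\kappa-t)(-\ip{\ba}{\bv(t)})_+$ we have $\|(\kappa-t)\ba+y\bv(t)\|=(\kappa-t)\,\omega(\kappa,t)$. Let $A_j$ consist of $\ba$ and $q$ copies of $\bv(t+y/q)$. For large $q$ we have $t+y/q<\kappa$, and $\Phi_j(\bu,t)=(\kappa-t)\ba+y\bv(t+y/q)$ has norm less than $\epsilon t$.

By continuity there is $\rho>0$ with $\|\Phi_j(\bu,t)+\rho\bu\|=\epsilon t$. Set $\gamma=(1-\lambda)/\rho$ and define the unit vector $\x_j$ by \eqref{eq:oracle}. Lemma~\ref{lem:oracle} gives $(\bu_j,t_j)=(\bu,t)$, and so $\kappa_j=\kappa$. Adding the outside point $(\mu,0,\sqrt{1-\mu^2})$ gives $\mu_j=\mu>t_j$, and (F2) completes the proof.
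\end{proof}

\section{Proof of the Sharp Threshold}\label{app:threshold}

\subsection{Spherical caps}

The density of $|Z|$ is $f(z)=f(0)(1-z^2)^{(d-3)/2}$ on $[0,1)$. It is nonincreasing and log-concave. Write $p=p_d$ and $k(s)=np(s)$ for all real $s$. For $0\le s<1$ put
\[
w(s):=\frac{p(s)}{f(s)},\qquad m(s):=\E\big[\,|Z|\ \big|\ |Z|>s\big],\qquad \sigma(s)^2:=\frac{1-s^2}{d-1}.
\]
The number $w(s)$ is the typical depth of a point in a cap of level $s$.

\begin{lemma}\label{lem:caps}
Let $0\le s<1$, and let $p,k,w,m,\sigma$ be evaluated at $s$ when no argument is shown.
\begin{enumerate}
\item[(a)] The function $w$ is nonincreasing. We have $p(s+y)\le e^{-y/w}p$ for all real $y$, and $p(s+y)\ge(1-y/w)p$ for $y\ge0$.
\item[(b)] $s+w/2\le m\le s+w$ and $wm=\sigma^2$.
\item[(c)] $\PP(Z^2>s^2+y)\le p\,e^{-y/(2\sigma^2)}$ for $y\ge0$.
\item[(d)] $\psi(s)=n\,\E[\,|Z|(|Z|-s)_+]$, $\ \psi'(s)=-km$, and $k\sigma^2/2\le\psi(s)\le k\sigma^2$.
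\item[(e)] $w\ge p/\sqrt d$ and $\sigma^2\ge p/d$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By log-concavity, $w(s)=\int_0^\infty f(s+y)/f(s)\,dy$ is nonincreasing. The slope of $\log p$ is $0$ on the negative axis and $-1/w$ on $(0,1)$. So $\log p$ is concave and lies below its tangent at $s$. The lower bound holds because $f$ is nonincreasing.

(b) Inserting (a) into $m-s=p^{-1}\int_0^\infty p(s+y)\,dy$ gives the first claim. The second follows from
\begin{equation}\label{eq:pm}
pm=\int_s^1zf(z)\,dz=\sigma^2f(s)=\frac{f(0)}{d-1}\,(1-s^2)^{(d-1)/2}.
\end{equation}

(c) Since $m$ is nondecreasing, \eqref{eq:pm} gives $p(\sqrt{s^2+y})\le p\,(1-y/(1-s^2))^{(d-1)/2}$ when $s^2+y<1$. Otherwise the probability is zero.

(d) The derivative of $\E[\,|Z|(|Z|-s)_+]$ is $-pm$, which by \eqref{eq:pm} is proportional to $p_{d+2}'(s)$. Both functions vanish at $s=1$, and their values at $s=0$ are $1/d$ and $1$. This proves the two identities. Next, $\psi(s)=n\int_s^1\sigma(z)^2f(z)\,dz\le k\sigma^2$. Finally, Jensen's inequality gives $\psi(s)\ge km(m-s)\ge kmw/2$.

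(e) By \eqref{eq:pm} at zero, $f(s)\le f(0)=(d-1)\E|Z|\le\sqrt d$. Also $p\le1-s$, because $f$ is nonincreasing.
\end{proof}

\subsection{Uniform concentration}

The oracle direction depends on the whole sample, so we control all directions at once. For real $s$ let
\[
S_j(\bu,s):=\sum_i(|\ip{\x_i}{\bu}|-s)_+,\qquad \bar S(s):=n\,\E(|Z|-s)_+=\int_s^\infty k(y)\,dy .
\]
Define $s_0\in[0,1)$ by $k(s_0)=\Lambda$, and write $\bar s=\min\{s,s_0\}$.

\begin{lemma}\label{lem:uniform}
With probability at least $1-e^{-\Lambda}$, for all $\x_j\in\cS_\ell$, all unit $\bu\in\cS_\ell$ and all $s\ge0$,
\begin{align}
\|\Phi_j(\bu,s)-\psi(s)\bu\|&\le C\,\sigma(\bar s)^2\sqrt{k(\bar s)\Lambda},\label{eq:Phi}\\
|S_j(\bu,s)-\bar S(s)|&\le C\,w(\bar s)\sqrt{k(\bar s)\Lambda}.\label{eq:S}
\end{align}
Both right sides are nonincreasing in $s$.
\end{lemma}

\begin{proof}
We use Bernstein's inequality \cite[Theorem 2.10]{BLM} in the following form. If $F_1,\dots,F_n$ are independent copies of $F$, and $\E|F|^q\le p\,q!\,B^q$ for all integers $q\ge2$, then
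\begin{equation}\label{eq:bernstein}
\PP\Big(\Big|\sum_iF_i-n\,\E F\Big|>B\,(2\sqrt{npy}+y)\Big)\le2e^{-y}\qquad(y>0).
\end{equation}
For $s\ge1$ the left sides of \eqref{eq:Phi} and \eqref{eq:S} vanish. Fix $s\in[0,1)$ and unit vectors $\bu,\bz\in\cS_\ell$. Let $\x$ be uniform on the sphere of $\cS_\ell$, and let $Z=\ip{\x}{\bu}$. By Lemma~\ref{lem:caps}(a), $F=(|Z|-s)_+$ satisfies the moment condition with $p=p(s)$ and $B=w(s)$.

Next take $F=\T_s(Z)\ip{\x}{\bz}$. By symmetry and Lemma~\ref{lem:caps}(d), $n\,\E F=\psi(s)\ip{\bu}{\bz}$. We have $|\ip{\x}{\bz}|\le|Z|+|Z'|$, where $Z'$ is the coordinate of $\x$ along a fixed unit vector orthogonal to $\bu$. On the event $|Z|>s$ put $Y=Z^2-s^2$. Both $|Z|(|Z|-s)$ and $(|Z|-s)^2$ are at most $Y$, so
\[
|F|\le Y+\sqrt Y\,|Z'|\le\tfrac32Y+\tfrac12Z'^2 .
\]
Conditionally on $|Z|>s$, the $q$-th moment of $Y$ is at most $q!\,(2\sigma^2)^q$ by Lemma~\ref{lem:caps}(c). The same bound holds for $Z'^2$. Indeed, $Z'=\sqrt{1-Z^2}\,Z''$, where $Z''$ is independent of $Z$ and is a coordinate of a uniform unit vector in $\RR^{d-1}$, and $\E(Z'')^{2q}\le(2q-1)!!/(d-1)^q$. By Minkowski's inequality, $F$ satisfies the moment condition with $B=4\sigma(s)^2$.

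Let $\bu$ range over a $\vartheta$-net of the sphere with $\vartheta=(d/(en))^2$, let $\bz$ range over a $\frac12$-net, and let $s$ range over the multiples of $n^{-2}$ in $[0,1]$. Counting $j$ as well, there are at most $(n+1)(3/\vartheta)^d5^d(n^2+1)\le e^{C\Lambda}$ cases. Apply \eqref{eq:bernstein} with $y$ a large multiple of $\Lambda$, and note that $k(\bar s)=\max\{k(s),\Lambda\}$. The norm of a vector is at most twice its largest inner product with a $\frac12$-net. So \eqref{eq:Phi} and \eqref{eq:S} hold at all these $(j,\bu,s)$ with probability at least $1-e^{-\Lambda}$.

On this event, the case $s=0$ gives $\|A_jA_j^\top\bu\|\le Cn/d$ on the net, and hence $\|A_j\|^2\le Cn/d$. Given any $(\bu,s)$ with $s<1$, move $\bu$ to the nearest net point and round $s$ up to the grid. This does not increase the right sides. The left side of \eqref{eq:Phi} changes by at most $(\|A_j\|^2+n/d)\vartheta+2/n\le Cd/n$. That of \eqref{eq:S} changes by at most $\sqrt n\,\|A_j\|\vartheta+2/n\le Cd^{3/2}/n$. These errors are absorbed in the constants, since Lemma~\ref{lem:caps}(e) gives
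\[
\sigma(s_0)^2\Lambda\ge\frac{\Lambda^2}{nd}\ge\frac dn,\qquad
w(s_0)\Lambda\ge\frac{\Lambda^2}{n\sqrt d}\ge\frac{d^{3/2}}n. \qedhere
\]
\end{proof}

By \eqref{eq:Phi} and Lemma~\ref{lem:caps}(d), there is an absolute constant $C_1\ge1$ such that, on the same event,
\begin{equation}\label{eq:relative}
\|\Phi_j(\bu,s')-\psi(s')\bu\|\le C_1\sqrt{\Lambda/k(s)}\ \psi(s)
\qquad\text{whenever }0\le s\le s'\text{ and }k(s)\ge\Lambda .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:threshold}}

\begin{proof}
Work on the event of Lemma~\ref{lem:uniform} and take $C_0=C_1^2$. For $s=\mu_j$, the right side of \eqref{eq:relative} is at most $\eta\psi(\mu_j)$. Taking $s'=\mu_j$ gives
\[
\sum_i\kappa_{ij}(\kappa_{ij}-\mu_j)_+=\ip{\bu_j}{\Phi_j(\bu_j,\mu_j)}\ge(1-\eta)\psi(\mu_j),
\]
so \eqref{eq:yes} implies \eqref{eq:exact}.

Conversely, suppose that the solution is subspace preserving. Then $t_j\ge\mu_j$ by (F2). Taking norms in \eqref{eq:oracle} and using \eqref{eq:relative} with $s'=t_j$, we get
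\[
\epsilon\mu_j\le\epsilon t_j\le\rho+\psi(t_j)+\eta\psi(\mu_j)\le\rho+(1+\eta)\psi(\mu_j).
\]
Thus \eqref{eq:no} does not hold.
\end{proof}

\section{Proof of the Connectivity of EnSC}\label{app:gap}

In this appendix $p,k,w,m,\sigma$ are evaluated at the root $t$ of \eqref{eq:t}, and $\eta:=\sqrt{\Lambda/k}\le\zeta$. We take $c_0$ sufficiently small. Except in the proof of Lemma~\ref{lem:kernel}, we work on the event of Lemma~\ref{lem:uniform}. The plan is to compare the coefficients, column by column, with a kernel matrix whose spectrum can be bounded directly.

We first record two estimates. For each fixed $M>0$, all unit $\bu\in\cS_\ell$ and all $s\ge t-Mw$,
\begin{equation}\label{eq:local}
|S_j(\bu,s)-\bar S(s)|\le C_M\,\eta kw,\qquad \bar S(s)\le kw\,e^{-(s-t)/w}.
\end{equation}
The second bound follows from Lemma~\ref{lem:caps}(a). For $s\ge t$, the first is \eqref{eq:S}. For $0\le s<t$ it follows from \eqref{eq:S} because $k(s)\le e^Mk$ and $w(s)\le p(s)/f(t)\le e^Mw$. For $s<0$, the difference $S_j-\bar S$ has the same value as at $s=0$.

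Next, Lemma~\ref{lem:caps}(c) gives $m^2\le t^2+2\sigma^2$ and, applied at level zero, $d/n\le p\le e^{-(d-1)t^2/2}$. Therefore
\begin{equation}\label{eq:aspect}
\frac mw=\frac{m^2}{\sigma^2}\le\frac{(d-1)t^2}{1-t^2}+2\le\frac{2\log(en/d)}{1-t^2}=\frac{2\zeta^2}{\eta^2}.
\end{equation}

\subsection{Proof of parts (i) and (ii) of Theorem~\ref{thm:gap}}

\begin{proof}
Apply \eqref{eq:relative} with $s=\min\{t,t_j\}$ and $s'=t_j$. By \eqref{eq:oracle},
\begin{equation}\label{eq:near}
\big\|\epsilon t_j\x_j-(\rho+\psi(t_j))\bu_j\big\|\le C_1\eta\,\psi(s).
\end{equation}
In particular $|\epsilon t_j-\rho-\psi(t_j)|\le C_1\eta\psi(s)$. Subtracting \eqref{eq:t} and using that $\psi$ is nonincreasing, we obtain
\[
\epsilon|t_j-t|+|\psi(t_j)-\psi(t)|\le C_1\eta\,\psi(s).
\]
Since $\psi(s)\le\psi(t)+|\psi(t_j)-\psi(t)|$ and $C_1\eta\le\frac12$, it follows that $\psi(s)\le2\psi(t)\le2\epsilon t$. Hence $|t_j-t|\le C\eta t$. Also, \eqref{eq:near} gives $\epsilon t_j\|\x_j-\bu_j\|\le2C_1\eta\psi(s)\le C\eta\,\epsilon t$.

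On $[0,t+w/2]$ we have $|\psi'|\ge km/2$, by \eqref{eq:pm} and Lemma~\ref{lem:caps}(a,d). Thus
\[
\tfrac12km\min\{|t_j-t|,w/2\}\le|\psi(t_j)-\psi(t)|\le C\eta\,\psi(t)\le C\eta\,kmw .
\]
Altogether,
\begin{equation}\label{eq:fine}
|t_j-t|\le C\eta\min\{t,w\},\qquad\|\bu_j-\x_j\|\le C\eta,
\end{equation}
which proves (i).

By Lemma~\ref{lem:oracle}, the number of nonzero entries is $N_j=\#\{i:\kappa_{ij}>t_j\}$. For $y=\sqrt\eta\,w$,
\[
S_j(\bu_j,t_j)-S_j(\bu_j,t_j+y)\ \le\ yN_j\ \le\ S_j(\bu_j,t_j-y)-S_j(\bu_j,t_j).
\]
On $[t_j-y,t_j+y]$ we have $|k(s)-k|\le C\sqrt\eta\,k$, by \eqref{eq:fine} and Lemma~\ref{lem:caps}(a). By \eqref{eq:local}, both outer expressions are then within $C\eta kw=C\sqrt\eta\,yk$ of $yk$. This proves (ii).
\end{proof}

\subsection{Comparison with a kernel matrix}

Let $g(z):=\min\{(|z|-t)_+,\ w\log(1/\eta)\}$, $\bar g:=\E g(Z)$ and $t':=t+w\log(1/\eta)$. Then $n\bar g=\bar S(t)-\bar S(t')\ge kw/2-\eta kw\ge kw/4$. Let $c_{ij}$ be the entries of $\bc^*(\x_j,A_j)$. Define two matrices of order $n+1$ with zero diagonal by
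\[
P_{ij}:=\frac{\epsilon t\,|c_{ij}|}{n\bar g},\qquad K_{ij}:=\frac{g(\ip{\x_i}{\x_j})}{n\bar g}\qquad(i\ne j).
\]
The matrix $K$ is symmetric, and $W$ is a positive multiple of $P+P^\top$.

\begin{lemma}\label{lem:columns}
For every $j$ we have $|\sum_iK_{ij}-1|\le C\eta$ and $\sum_i|P_{ij}-K_{ij}|\le C\zeta$.
\end{lemma}

\begin{proof}
The first claim follows from \eqref{eq:local}, since $n\bar g\sum_iK_{ij}=S_j(\x_j,t)-S_j(\x_j,t')$. For the second, recall that $\epsilon t|c_{ij}|=(t/t_j)(\kappa_{ij}-t_j)_+$. We pass from this vector to $g(\ip{\x_i}{\x_j})$ in steps, each of which costs at most $C\zeta kw$ in $\ell_1$ norm.

Dropping the factor $t/t_j$ costs $|t/t_j-1|\,S_j(\bu_j,t_j)$. Replacing the level $t_j$ by $t$ costs $|S_j(\bu_j,t_j)-S_j(\bu_j,t)|$. Both are at most $C\eta kw$ by \eqref{eq:local} and \eqref{eq:fine}.

To replace $\bu_j$ by $\x_j$, put $\bh=(\bu_j-\x_j)/\zeta$ and $\varphi_i(y)=(|\ip{\x_i}{\x_j+y\bh}|-t)_+$. This function is convex and nonnegative, so
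\[
|\varphi_i(\zeta)-\varphi_i(0)|\le\zeta\,\big(\varphi_i(1)+\varphi_i(-1)\big).
\]
As $\bu_j$ and $\x_j$ are unit vectors, $2\ip{\x_j}{\bh}=-\zeta\|\bh\|^2$. By \eqref{eq:fine} and \eqref{eq:aspect},
\[
\|\x_j\pm\bh\|^2\le1+2\|\bh\|^2\le1+Cw/m=:R^2 .
\]
Since $w\le2m$ and $t\le m$, we have $R\le C$ and $t/R\ge t-t(R^2-1)\ge t-Cw$. So \eqref{eq:local} gives
\[
\sum_i\varphi_i(\pm1)\le R\max_{\|\bu\|=1}S_j(\bu,t/R)\le Ckw,
\]
and this step costs at most $C\zeta kw$.

Finally, truncating at the height $w\log(1/\eta)$ costs $S_j(\x_j,t')\le C\eta kw$, again by \eqref{eq:local}.
\end{proof}

\subsection{Spectrum of the kernel matrix}

For a random vector or operator $M$, write $\|M\|_{L^r}=(\E\|M\|^r)^{1/r}$. We need Rudelson's inequality \cite{Rudelson} in the form of \cite[Theorem 1]{Oliveira}: for fixed symmetric matrices $M_i$ of order at most $n$, independent random signs $\varepsilon_i$ and $q\ge1$,
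\[
\Big\|\sum_i\varepsilon_iM_i\Big\|_{L^q}\le\big(\sqrt{2\log(2n)}+C\sqrt q\,\big)\Big\|\sum_iM_i^2\Big\|^{1/2}.
\]
Let $Y_i$ be at most $n$ independent bounded random vectors in a separable Hilbert space, let $\Sigma=\sum_iY_i\otimes Y_i$, and let $r\ge2\log(en)$. Symmetrize, apply the inequality in the span of the $Y_i$ with $q=r/2$, and use Cauchy--Schwarz. This gives $\|\Sigma\|_{L^{r/2}}\le\|\E\Sigma\|+C\sqrt r\,\big\|\max_i\|Y_i\|\big\|_{L^r}\|\Sigma\|_{L^{r/2}}^{1/2}$. Solving the quadratic inequality,
\begin{equation}\label{eq:rudelson}
\|\Sigma^{1/2}\|_{L^r}\le\|\E\Sigma\|^{1/2}+C\sqrt r\,\big\|\max_i\|Y_i\|\big\|_{L^r}.
\end{equation}

\begin{lemma}\label{lem:kernel}
With probability at least $1-e^{-\Lambda}$, every unit vector $\bv\perp\one$ satisfies $\bv^\top K\bv\le\nu+C\sqrt\eta$.
\end{lemma}

\begin{proof}
Let $\phi(\x,\bz)=g(\ip{\x}{\bz})/\bar g-1$. Let $H$ have entries $\phi(\x_i,\x_j)$ off the diagonal and zeros on it. Since $nK=H+\one\one^\top-\mathrm{Id}$, it suffices to bound $\|H\|/n$.

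\emph{The population operator.} Let $T$ be the integral operator with kernel $\phi$ on $L^2$ of the uniform measure on the sphere. It annihilates constants. By the Funk--Hecke formula and Laplace's integral for Gegenbauer polynomials \cite[Chapter 2]{AH}, its eigenvalue on spherical harmonics of degree $q\ge1$ is
\[
\frac{\E[g(Z)G_q(Z)]}{\bar g},\qquad G_q(z)=\E\big(z+\mathrm{i}\sqrt{1-z^2}\,Z''\big)^q,
\]
where $Z''$ is a coordinate of a uniform unit vector in $\RR^{d-1}$. The eigenvalue is zero for $q=1$, because $g$ is even. The complex number in $G_q$ has modulus at most one, so for $q\ge2$,
\[
|G_q(z)|\le z^2+\frac{1-z^2}{d-1}=1-\frac{d-2}{d-1}(1-z^2).
\]
Reweight the law of $Z$ by $g/\bar g$. The density of $y=z^2$ on $(t^2,1)$ is then proportional to
\[
(y-t^2)(1-y)^{(d-3)/2}\cdot\frac{g(z)}{z-t}\cdot\frac1{z(z+t)},\qquad z=\sqrt y .
\]
Without the last two factors, $(y-t^2)/(1-t^2)$ would have the $\mathrm{Beta}(2,\frac{d-1}2)$ law, whose mean is $4/(d+3)$. Those factors are nonincreasing, so they can only lower the mean. The reweighted mean of $1-Z^2$ is therefore at least $\frac{d-1}{d+3}(1-t^2)$, and $\|T\|\le\nu$.

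\emph{One off-diagonal block.} Split the indices into nonempty sets $I$ and $J$. Given $(\x_j)_{j\in J}$, the rows $Y_i$ of the block $H_{IJ}$ are independent. Their second moment matrix is the Gram matrix $\Gamma$ of the functions $\phi_j=\phi(\cdot,\x_j)$, $j\in J$. Applying \eqref{eq:rudelson} conditionally and then Minkowski's inequality, we get
\[
\|H_{IJ}\|_{L^r}\le\sqrt{|I|}\,\|\Gamma^{1/2}\|_{L^r}+C\sqrt r\,\big\|\max_i\|Y_i\|\big\|_{L^r}.
\]
Put $B=4\log(1/\eta)/p$, so that $g/\bar g\le B$ and $n\le Bk$. We have $\|\Gamma\|=\|\sum_{j\in J}\phi_j\otimes\phi_j\|$, $\ \E\,\phi_j\otimes\phi_j=T^2$ and $\|\phi_j\|^2\le B$. A second use of \eqref{eq:rudelson} gives $\|\Gamma^{1/2}\|_{L^r}\le\nu\sqrt{|J|}+C\sqrt{rB}$.

Moreover, $\|Y_i\|^2\le B^2Q_i+n$, where $Q_i=\#\{j\in J:|\ip{\x_i}{\x_j}|>t\}$ is binomial with mean at most $k$. For $2\log(en)\le r\le k$, the Chernoff bound gives $\|\max_iQ_i\|_{L^r}\le n^{1/r}\,C(k+r)\le Ck$. For such $r$ we conclude that
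\[
\|H_{IJ}\|_{L^r}\le\tfrac{n+1}2\,\nu+CB\sqrt{rk}.
\]

\emph{Averaging.} For a subset $I$ with complement $J$, let $H^{(I)}$ retain the blocks $H_{IJ}$ and $H_{JI}$ and be zero elsewhere. Its norm is $\|H_{IJ}\|$, and its average over all subsets $I$ is $H/2$. Hence
\[
\|H\|_{L^r}\le(n+1)\nu+Cn\log(1/\eta)\sqrt{r/k}.
\]
Choose $r=2\Lambda/\sqrt\eta=2\eta^{3/2}k$, which lies in the allowed range. Since $\eta^{3/4}\log(1/\eta)\le C\sqrt\eta$ and $1/n\le\eta$, we obtain $\|H\|_{L^r}\le n(\nu+C\sqrt\eta)$. By Markov's inequality, $\|H\|$ exceeds $(1+\sqrt\eta)\|H\|_{L^r}$ with probability at most $(1+\sqrt\eta)^{-r}\le e^{-\Lambda}$.
\end{proof}

\subsection{Proof of part (iii) of Theorem~\ref{thm:gap}}

Lemma~\ref{lem:columns} controls the columns of $P-K$ but not its rows, so it does not bound $\|P-K\|$ by a small number. The degree normalization makes such a bound unnecessary.

\begin{proof}
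Work on the events of Lemmas~\ref{lem:uniform} and~\ref{lem:kernel}. Every column sum of $P$ is within $C\zeta$ of one, so $D_W$ is invertible. For a unit vector $\bv\perp\one$ put
\[
U=\sum_{i,j}P_{ij}v_i^2,\qquad V=\sum_{i,j}P_{ij}v_j^2 .
\]
Then $|V-1|\le C\zeta$, and $\bv^\top P\bv\le\sqrt{UV}$ by Cauchy--Schwarz. The row sums of $K$ are at most $2$, so we also have
\[
|\bv^\top(P-K)\bv|^2\le\Big(\sum_{i,j}|P_{ij}-K_{ij}|v_i^2\Big)\Big(\sum_{i,j}|P_{ij}-K_{ij}|v_j^2\Big)\le(U+2)\,C\zeta .
\]
Together with Lemma~\ref{lem:kernel}, these bounds give $\bv^\top P\bv\le\min\{\sqrt U,\nu\}+C\sqrt\zeta\,(1+U)$. Therefore
\[
\frac{\bv^\top W\bv}{\bv^\top D_W\bv}=\frac{2\,\bv^\top P\bv}{U+V}
\le\frac{2\min\{\sqrt U,\nu\}}{1+U}+C\sqrt\zeta\le\frac{2\nu}{1+\nu^2}+C\sqrt\zeta,
\]
because the fraction involving the minimum is largest at $U=\nu^2$. This holds on a subspace of codimension one. By the Courant--Fischer theorem, it bounds the second largest eigenvalue of $D_W^{-1/2}WD_W^{-1/2}$.
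\end{proof}

\section{Proofs of the Phase Transitions}\label{app:phase}

All limits of random quantities below are in probability.

\subsection{Proof of Corollary~\ref{cor:fixed}}

\begin{proof}
We have $\epsilon/n\to1/\xi$ and $\rho\le1$. The function $s\mapsto d\,s/p_{d+2}(s)$ increases from $0$ to $\infty$ on $(0,1)$. By \eqref{eq:t}, $t$ converges to the point $t_\infty$ at which this function equals $\xi$. Thus $k$ is of order $n$, $\zeta\to0$, and $\nu$ has a limit below one.

By Theorem~\ref{thm:gap}, $t_j\to t_\infty$ and $\|\bu_j-\x_j\|\to0$ uniformly in $j$, and the spectral gaps are bounded away from zero. The samples become dense in the unit spheres of the subspaces, so $\max_j\mu_j\to\chi$. Finally, $t_\infty-\chi$ has the sign of $\xi-\xi_c$, and (F2) gives both claims.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:high}}

\begin{proof}
\emph{The oracle level.} For fixed $\theta>0$ let $s_\theta=\sqrt{2\theta\log n/d}$, which tends to zero. By Lemma~\ref{lem:caps}(a,b), $f(0)=1/w(0)$ is of order $\sqrt d$ and $m(s_\theta)$ is of order $s_\theta$. So \eqref{eq:pm} gives $p_d(s_\theta)=n^{-\theta+o(1)}$, and likewise for $p_{d+2}$. Hence
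\[
d\,\epsilon s_\theta=n^{\beta+o(1)},\qquad d\,\psi(s_\theta)=n^{1-\theta+o(1)},\qquad d\rho\le n^{\alpha+o(1)} .
\]
Comparing these in \eqref{eq:t} for $\theta$ on either side of $1-\beta$ gives $t=(1+o(1))s_{1-\beta}$ and $k=n^{\beta+o(1)}$. Thus $\zeta\to0$ and $\nu\to0$. By Theorem~\ref{thm:gap}, uniformly in $j$,
\begin{equation}\label{eq:level}
t_j=(1+o(1))\sqrt{2(1-\beta)\log n/d},\qquad\|\bu_j-\x_j\|=o(1).
\end{equation}

\emph{The coherence.} Fix $\ell\ne\ell'$, let $\Pi$ be the orthogonal projection onto $\cS_{\ell'}$, and put $a'=\|U_\ell^\top U_{\ell'}\|_F/\sqrt d$. A $2$-Lipschitz function on the unit sphere of $\RR^d$ deviates from its mean by more than $y$ with probability at most $2e^{-dy^2/C}$ \cite[Chapter 5]{Vershynin}. Since $d\gg\log n$, we get $\|\Pi\x_j\|^2=a'^2+o(1)$ and $\ip{\Pi\x_j}{\Pi\x_{j'}}=o(1)$, uniformly over distinct points of $\cS_\ell$. By \eqref{eq:level}, the same estimates hold for the vectors $\Pi\bu_j$.

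Condition on the points of $\cS_\ell$. Write the points of $\cS_{\ell'}$ as $\bg_i/\|\bg_i\|$, with independent standard Gaussian vectors $\bg_i\in\cS_{\ell'}$, so that $\|\bg_i\|=(1+o(1))\sqrt d$ uniformly. The $(n+1)^2$ Gaussian variables $\ip{\bg_i}{\Pi\bu_j}$ have variances $a'^2+o(1)$ and covariances $o(1)$. By a union bound, their largest absolute value is at most $(2a'+o(1))\sqrt{\log n}$. Any two of them differ by at least $2a'^2-o(1)$ in mean square. The Sudakov--Fernique comparison with independent variables \cite[Chapter 7]{Vershynin} then shows that their maximum has mean at least $(2a'-o(1))\sqrt{\log n}$. Its variance is at most one, by the Gaussian Poincar\'e inequality. Maximizing over the finitely many pairs $(\ell,\ell')$ gives
\begin{equation}\label{eq:coherence}
\max_j\mu_j=(1+o(1))\sqrt{4a^2\log n/d}.
\end{equation}
By (F2), \eqref{eq:level} and \eqref{eq:coherence}, all representations are subspace preserving if $1-\beta>2a^2$, and at least one is not if $1-\beta<2a^2$. In the first case, Theorem~\ref{thm:gap} gives the support sizes and the spectral gaps.

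\emph{Larger weights.} For any deterministic $\lambda$ and $\gamma$, rotation invariance makes $\bu_j$ uniform on the sphere of $\cS_\ell$. So $\|\Pi\bu_j\|^2=a'^2+o(1)$ still holds uniformly, and with it the upper bound in \eqref{eq:coherence}. Choose $\theta$ with $2a^2<\theta<1-\beta$. Then $\mu_j\le s_\theta$ for all $j$, and $np_d(s_\theta)\gg\Lambda$. If $\lambda\ge\sqrt d\,n^{-\beta}$, then also $\epsilon s_\theta\le\psi(s_\theta)/2$ for large $n$. Theorem~\ref{thm:threshold} with $\eta=\frac12$ completes the proof.
\end{proof}

\section{Relation with prior work}\label{app:prior}

The oracle point, the oracle region and the reduction (F2) are due to You, Li, Robinson and Vidal \cite{YLRV}. The scalar identity behind Theorem~\ref{thm:exact} is a rescaling of one in the proof of their Lemma C.2, where only its largest term is retained. Theorem~\ref{thm:exact} is thus an elementary sharpening of their argument. Our main additions are the analysis of the vector equation \eqref{eq:oracle}, which gives Theorem~\ref{thm:nearest} and the two-sided threshold, and the passage from that equation to a spectral gap. We know of no earlier matching converse for EnSC, and no earlier proof that its graph is connected on dependent subspaces.

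The semi-random model, the affinity, and the use of rotation invariance for dual directions come from Soltanolkotabi and Cand\`es \cite{SC}. Expansion of self-expressive graphs on random data was suggested informally in \cite{SEC}. Random geometric graphs were used to study other subspace clustering methods in \cite{HB,ON}.

Lemma~\ref{lem:uniform} combines Bernstein's inequality with a net in the usual way. Spectral bounds for random geometric graphs on the sphere were proved by Liu, Mohanty, Schramm and Yang \cite{LMSY} and by Fernandez V and Zhu \cite{FZ}. Lemma~\ref{lem:kernel} follows the scheme of \cite{FZ}, which combines the Funk--Hecke formula, the decoupling idea of \cite{KRM} and concentration for a Gram matrix. We give a proof because we need a different kernel and the coefficient one in front of $\nu$, and we claim no novelty for that method.

\end{document}
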